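# On the Capacity of a Bipartite Linear-Optical Entanglement Switch: Asymptotically Lossless Swapping without Ancilla Photons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of a quantum entanglement switch is usually written as an ideal rate times the success probability $q$ of a Bell-state measurement. For a fixed passive linear-optical circuit without ancilla photons, $q\le 1/2$. We prove that in bipartite switching this factor can be removed by measuring stored qubits in blocks. We assume lossless devices, indistinguishable dual-rail photons, photon-number-resolving detectors, and users capable of arbitrary local operations and classical communication.

Let each of two users share $N$ Bell pairs with the switch. We show that one fixed passive interferometer on $4N$ modes, followed by photon counting, leaves the users with more than $N-3.35$ ebits on average. It uses no ancilla photons, squeezing or feed-forward. From a single such block the users can extract more than $N-5.4$ perfect Bell pairs on average, whereas measuring pair by pair gives at most $N/2$. Conversely, every fixed interferometer without ancilla photons loses at least $0.24$ ebits, so the optimal loss per block is of constant order.

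It follows that, as its memory grows, a linear-optical switch serving any pair of $k$ users approaches the capacity of a switch with unrestricted quantum operations. We also give bounds for photon loss, Pauli noise and repeater chains. The interferometer comes from a random construction, and we do not give an efficient algorithm for the users' processing.

## I. Introduction

A quantum network turns short-range entanglement into long-range entanglement by swapping. In a star network this is done by a switch, which stores halves of Bell pairs shared with its users and measures them jointly. Vardoyan, Guha, Nain and Towsley [1] analyzed a switch whose $k$ links generate Bell pairs at rates $\mu_1,\dots,\mu_k$, with total rate $\gamma$, and which may serve any pair of users. With unlimited memory and all $\mu_l<\gamma/2$, they obtained the capacity $q\gamma/2$. Here $q$ is the success probability of a Bell-state measurement (BSM). They also observed that a small buffer usually comes close to this value.

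The remaining loss is the factor $q$. A fixed circuit of beam splitters, phase shifters and photon counters, with vacuum in its unused ports, cannot have $q>1/2$ [2]. The known ways to approach $q=1$ in linear optics spend an increasing number of additional photons on each swap.

The limit of $1/2$ concerns a measurement on two photons, and a switch with a buffer holds many. We therefore ask how much entanglement linear optics can swap when it acts on many stored qubits at once. For lossless devices, indistinguishable photons and users with unrestricted local processing, the answer is all but a constant amount. Under these assumptions we prove three results.

- For every $N$, some fixed interferometer without ancilla photons swaps a block of $N$ Bell pairs and loses less than $3.35$ ebits in total. If only perfect Bell pairs extracted from that one block are counted, the expected loss is less than $5.4$ (Theorem 1).
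- Every such interferometer loses at least $0.24$ ebits (Theorem 2).
- As the memory grows, the bipartite capacity of a linear-optical switch tends to $\min\{\gamma/2,\ \gamma-\max_l\mu_l\}$, which no switch can exceed (Theorem 3).

These results are consistent with [2] because our measurement does not identify Bell states. It leaves the users in a known, highly entangled state of all their qubits, which they convert into Bell pairs.

Section II reviews earlier work and Section III defines the model. Section IV treats a single block, and Section V applies the result to switches, imperfect devices and chains. Section VI evaluates the bounds and Section VII concludes. The longer proofs are in the appendices.

## II. Background

In [1] and its multipartite continuation [3], each measurement takes one qubit from each user being served and succeeds with probability $q$. Within that model $q$ scales the capacity. We keep the arrival process and the objective of [1], and allow an optical measurement to involve several qubits of each user.

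Much work has gone into improving a single BSM. Its success probability approaches one with increasingly large entangled ancillas [4], [5]. Four unentangled ancilla photons give $3/4$ [6], and squeezing also exceeds $1/2$ [7]. Yamazaki, Ikuta and Yamamoto [8] reach $403/512\approx0.787$ with 28 unentangled ancilla photons. They also show that the average entanglement produced tends to one ebit as the number of ancilla photons per swap tends to infinity. Ancilla-boosted swapping was recently demonstrated in [9].

Logical BSMs need no ancillas and can succeed with probability $1-2^{-N}$, but the scheme of [10] spends $2N$ photons on one ebit. To our knowledge, no passive scheme without ancilla photons was previously shown to deliver more than half an ebit per pair of dual-rail photons.

Random measurements by a helper are a standard tool for entanglement of assistance [11] and state merging [12]. We take from that work the idea of bounding an average purity. Those results use random unitaries on the helper's whole Hilbert space, whose dimension is exponential in $N$. An interferometer on $4N$ modes has only $16N^2$ parameters.

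The closest physical setting is that of Van Regemortel *et al.* [13]. They observed numerically that detecting photons behind a Haar-random interferometer creates volume-law entanglement among the emitters. The closest calculations are in [14] and [15], which use representation theory to find second moments of boson sampling when the numbers of photons and modes are comparable. Appendix A is a two-copy calculation of this kind, carried out for the purity of a remote subsystem.

## III. Model and Objectives

Link $l\in\{1,\dots,k\}$ produces perfect Bell pairs between user $l$ and the switch according to a Poisson process of rate $\mu_l$. The links are independent. The switch stores at most $M$ qubits in total and can release any of them as a dual-rail photon, that is, one photon in two modes. Photons are identical apart from the modes they occupy.

The switch has no gates on its memories. The users may perform any local operations and classical communication (LOCC). There is no loss or decoherence, except in Section V-B.

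A *block of size $N$* consists of $N$ pairs of a user $A$ and $N$ pairs of a user $B$. Once the photons are released, its state is
$$
|\Phi\rangle=\prod_{i=1}^{2N}\frac{|0\rangle_i\,a_{i0}^\dagger+|1\rangle_i\,a_{i1}^\dagger}{\sqrt2}\;|\mathrm{vac}\rangle .
$$
User $A$ holds qubits $1,\dots,N$ and user $B$ holds the others. We call the two modes $i0,i1$ *site $i$*.

An *analyzer* is a fixed interferometer $U\in\mathrm U(m)$, with $m\ge4N$, followed by a photon-number-resolving detector on every output. Its inputs are the $4N$ signal modes and $m-4N$ vacuum modes. Analyzers are the only entangling operations available to the switch.

An outcome is a count vector $\mathbf c=(c_1,\dots,c_m)$ with sum $2N$, and there are
$$
D=\binom{m+2N-1}{2N}
$$
such vectors. Outcome $\mathbf c$ has probability $p_{\mathbf c}$ and is announced to the users. It leaves them in a pure state $\psi_{\mathbf c}$, whose marginal on $A$ we denote by $\rho_{\mathbf c}$.

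We use two figures of merit. The first is the average entanglement
$$
E(U)=\sum_{\mathbf c}p_{\mathbf c}S(\rho_{\mathbf c}),
$$
where $S$ is the von Neumann entropy. It equals the number of Bell pairs per block that can be distilled from many blocks [16]. The second is the yield $Y(U)$, the largest expected number of perfect Bell pairs obtainable by LOCC from one block. Since LOCC cannot increase average entanglement, $Y(U)\le E(U)\le N$.

The capacity $C(M)$ is the supremum, over policies, of the long-run expected number of perfect Bell pairs delivered per unit time, summed over all pairs of users.

Throughout, $\log$ has base two, $h$ is the binary entropy, and $(a)_j=a(a+1)\cdots(a+j-1)$.

## IV. Swapping a Block of Entanglements

### A. One Pair at a Time

We first check that giving credit for partial entanglement does not by itself overcome the factor $1/2$. The following is an entropic counterpart of the bound in [2].

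**Proposition 1.** *For $N=1$, every analyzer has $E(U)\le1/2$.*

The proof is in Appendix C. The standard BSM attains the bound. Entropy is additive, so $N$ separate two-photon analyzers produce at most $N/2$ ebits, whatever the users do afterwards.

### B. Collective Swapping

For $m\ge4N$, define
$$
R_{N,m}=\sum_{j=0}^{N}\Big(\frac98\Big)^{j}\prod_{i=0}^{j-1}\frac{2N-2i}{2N-2i-1}\cdot\frac{m-1+2i}{m+2N+1+2i},\tag{1}
$$
and write $R_N=R_{N,4N}$.

**Theorem 1.** *In the model of Section III, for every $N\ge1$ there is an analyzer $U$ on exactly $4N$ modes such that*
$$
E(U)\ \ge\ N-\log R_N\ >\ N-3.35,
$$
$$
Y(U)\ \ge\ N-1-\frac{\sqrt{R_N-1}}{\ln2}\ >\ N-5.4 .
$$
*Moreover, $\log R_N\to2$ as $N\to\infty$.*

The loss $N-E(U)$ is the mutual information between the counts and the qubits of $A$. A failed standard BSM reveals one of these qubits, so pairwise swapping leaks $N/2$ bits. Theorem 1 says that mixing all the modes reduces the leak to a constant.

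Both bounds follow from an estimate of
$$
R(U)=2^N D\sum_{\mathbf c}p_{\mathbf c}^2\operatorname{tr}\rho_{\mathbf c}^2 .
$$
This quantity would equal one if all outcomes were equally likely and all $\psi_{\mathbf c}$ were maximally entangled.

**Proposition 2.** *Every analyzer satisfies*
$$
E(U)\ge N-\log R(U),\qquad Y(U)\ge N-1-\frac{\sqrt{R(U)-1}}{\ln2}.
$$

**Proposition 3.** *If $U$ is Haar-distributed on $\mathrm U(m)$ with $m\ge4N$, then $\mathbb E\,R(U)=R_{N,m}$. Furthermore, $R_N<112/11$ for all $N$, and $R_N\to4$.*

Proposition 3 is proved in Appendix A and Proposition 2 in Appendix B.

*Proof of Theorem 1.* By Proposition 3, some $U\in\mathrm U(4N)$ has $R(U)\le R_N$. Apply Proposition 2, and note that $\log(112/11)<3.35$ and $1+\sqrt{101/11}/\ln2<5.4$. ∎

Good interferometers are common. By Markov's inequality, a Haar-random $U\in\mathrm U(4N)$ has $E(U)>N-3.35-\log(1/\delta)$ with probability at least $1-\delta$.

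### C. An Upper Bound

The constant loss cannot be eliminated.

**Theorem 2.** *For every $N$ and every analyzer, with any number of vacuum modes,*
$$
E(U)\le N-\frac1{6\ln2}<N-0.24 .
$$

The proof, in Appendix C, shows that linear functions of the counts always reveal some information about individual user qubits. Together, Theorems 1 and 2 give $\sup_UE(U)=N-\Theta(1)$ and $\sup_UY(U)=N-\Theta(1)$.

## V. Capacity of the Switch

### A. Heterogeneous Links and Finite Buffer

Let $\mu_{\max}=\max_l\mu_l$ and $C^*=\min\{\gamma/2,\ \gamma-\mu_{\max}\}$.

**Theorem 3.** *In the model of Section III, for every even $M\ge2$,*
$$
C^*-\gamma\Big(\frac{5.4\,k}{M}+\frac1{\sqrt M}\Big)\ \le\ C(M)\ \le\ C^* .
$$
*If $\mu_{\max}<\gamma/2$, the term $1/\sqrt M$ may be replaced by $\frac k2e^{-2M(1/2-\mu_{\max}/\gamma)^2}$. The upper bound also holds for a switch with unlimited memory and arbitrary quantum operations.*

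*Proof.* The entanglement between user $l$ and all other parties grows by one ebit at each arrival on link $l$, and does not otherwise increase on average. Hence pairs involving $l$ are delivered at rate at most $\mu_l$. Every pair involves two users, which gives the bound $\gamma/2$. Every pair also involves a user other than a fixed fastest one, which gives $\gamma-\mu_{\max}$.

For the lower bound, the switch works in frames of $M$ arrivals and empties its memory after each frame. Suppose link $l$ contributes $n_l$ arrivals to a frame. We claim that
$$
G=\min\{M/2,\ M-\max_l n_l\}
$$
disjoint pairs of stored qubits can be arranged in at most $k$ blocks.

If some $n_l>M/2$, pair every qubit of the other users with one of user $l$. This gives at most $k-1$ blocks.

Otherwise, list the qubits in order of their owners and pair position $t$ with position $t+M/2$. The two owners differ, since each user occupies an interval of at most $M/2$ positions. The pair of owners changes at most $k-1$ times as $t$ runs from $1$ to $M/2$. This proves the claim.

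By Theorem 1, a frame yields at least $\mathbb E G-5.4k$ perfect Bell pairs on average. Its mean duration is $M/\gamma$, so the renewal-reward theorem gives
$$
C(M)\ge\frac\gamma M\,(\mathbb EG-5.4k).
$$
Each $n_l$ is binomial with mean $M\mu_l/\gamma$, and
$$
G\ge MC^*/\gamma-\max_l|n_l-M\mu_l/\gamma| .
$$
The maximum has expectation at most $(\sum_l\operatorname{Var}n_l)^{1/2}\le\sqrt M$, which gives the first bound. If $\mu_{\max}<\gamma/2$, use instead
$$
M/2-G\le\frac M2\sum_l\mathbb 1\{n_l>M/2\}
$$
and Hoeffding's inequality. ∎

In the stable regime of [1], the capacity is therefore $\gamma/2-O(1/M)$. For large $M$ this approaches twice the value $\gamma/4$ obtained from the same optical components used pair by pair.

### B. Photon Loss and Decoherence

A large block will almost certainly lose some photons, but it need not be discarded.

**Proposition 4.** *Suppose that each photon is lost independently with probability $\varepsilon$, uniformly over the modes. Suppose also that the link pairs are independent Bell-diagonal states of entropy at most $\zeta$. With the analyzer of Theorem 1, the users can distill, from many blocks and with vanishing error, at least*
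$$
N\big(1-2h(\varepsilon)-2\varepsilon-2\zeta\big)-3.35
$$
*Bell pairs per block.*

*Proof.* The link noise is equivalent to a random Pauli error $e$ on the users' qubits, of entropy at most $2N\zeta$. Let $\mathbf c'$ be the observed counts. Uniform loss commutes with the interferometer, so we may place it on either side.

Place the loss after the interferometer. Then $\mathbf c'$ is a random thinning of $\mathbf c$. Given $\mathbf c'$, the users hold a mixture of locally rotated states $\psi_{\mathbf c}$. Concavity of entropy gives $S(A|\mathbf c')\ge E(U)$.

Now place the loss before the interferometer, and let $F$ be the environment that receives the lost photons. Each site of $F$ is empty with probability $1-\varepsilon$ and otherwise holds a maximally mixed qubit. Thus $S(F)=2N(h(\varepsilon)+\varepsilon)$. Given $\mathbf c'$ and $e$, the state of $ABF$ is pure, so
$$
S(AB|\mathbf c')\le2N\zeta+S(F|\mathbf c',e)\le2N\zeta+S(F).
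$$
The hashing inequality [17] states that the coherent information $S(A|\mathbf c')-S(AB|\mathbf c')$ is an achievable distillation rate. ∎

### C. Chains of Switches

Consider users $A$ and $B$ joined through $L$ stations, with $N$ perfect Bell pairs on each of the $L+1$ links. Suppose that all stations measure at the same time, without exchanging outcomes. Standard BSMs then deliver $N2^{-L}$ ebits on average.

**Proposition 5.** *If every station applies the lossless analyzer of Theorem 1, then $A$ and $B$ share more than $N-3.35L$ ebits on average.*

*Proof.* Let $\mathbf c_t$ be the outcome of station $t$, numbered from $A$. Given all outcomes, the users' state is pure. Its average entanglement is $N-I(A:\mathbf c_1\dots\mathbf c_L)$, where $I$ denotes mutual information.

Let $A_t$ be the $N$ qubits at the far end of the link that enters station $t$ from the side of $A$. The system $(A,\mathbf c_1,\dots,\mathbf c_{t-1})$ is obtained by processing $A_t$ together with links that are independent of $(A_t,\mathbf c_t)$. The chain rule and data processing give
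$$
I(A:\mathbf c_1\dots\mathbf c_L)\le\sum_t I(A\,\mathbf c_1\dots\mathbf c_{t-1}:\mathbf c_t)\le\sum_tI(A_t:\mathbf c_t)=L\big(N-E(U)\big).\qquad∎
$$

## VI. Numerical Observations

The table evaluates (1) and the bounds of Theorem 1, with the bounds rounded down. The last row uses only $R_N<112/11$.

| $N$ | $R_N$ | $E(U)/N$ at least | $Y(U)/N$ at least |
|---|---|---|---|
| 5 | 4.39 | 0.57 | 0.26 |
| 10 | 4.92 | 0.77 | 0.61 |
| 20 | 4.58 | 0.89 | 0.81 |
| 100 | below 10.2 | 0.96 | 0.94 |

Ten photons in twenty modes already give more than half an ebit per pair. At $N=20$, the yield of perfect pairs exceeds the success probability $403/512$ that [8] obtains with 28 ancilla photons per swap. For large blocks and $\zeta=0$, Proposition 4 gives an efficiency above $0.81$ at one percent photon loss and above $0.55$ at three percent.

Formula (1) also explains why we add no vacuum modes. For large $N$, the ratio of its first consecutive terms is close to $\frac98\cdot\frac{m}{m+2N}$, which is $3/4$ at $m=4N$. As $m\to\infty$, the sum tends to a value of at least $(9/8)^N$, and our bound on the loss becomes linear in $N$. The proof thus relies on the regime in which photons often share a detector.

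## VII. Conclusion

With ideal devices and unrestricted user processing, passive linear optics without ancilla photons swaps a block of Bell pairs at a total loss of constant order. This order is optimal for fixed interferometers. Consequently, the factor $q$ disappears from the bipartite capacity of a switch as its memory grows.

Our results leave three questions open.

1. The users must operate in the Schmidt bases of $\psi_{\mathbf c}$, which may take time exponential in $N$. Efficiency $1-\delta$ needs only $N=\lceil5.4/\delta\rceil$, but we know of no explicit family with processing polynomial in $N$.
2. Theorem 2 does not cover feed-forward, which might reduce the loss further.
3. Users can fuse $n-1$ Bell pairs along a tree into an $n$-partite Greenberger–Horne–Zeilinger state, so asymptotically $2(n-1)$ link pairs per state suffice. For $n\ge3$, we do not know whether linear optics without ancilla photons can reach the ideal cost $n$.

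## Appendix A. The Second Moment

We prove Proposition 3. Set $\lambda=m/2$.

### A. Reduction to Two Copies

Let $\mathcal F=\mathrm{Sym}^{2N}(\mathbb C^m)$ be the $2N$-photon space, and let $\hat U$ be the action of $U$ on it. Outcome $\mathbf c$ corresponds to the projector $\Omega_{\mathbf c}=\hat U^\dagger|\mathbf c\rangle\langle\mathbf c|\hat U$.

Take two copies of the whole system, with mode operators $a_j$ and $b_j$. Let $S_A$ exchange the two copies of the qubits of $A$. Then
$$
p_{\mathbf c}^2\operatorname{tr}\rho_{\mathbf c}^2=\operatorname{tr}\big[X(\Omega_{\mathbf c}\otimes\Omega_{\mathbf c})\big],\qquad X=\operatorname{tr}_{\rm users}\big[S_A\,|\Phi\rangle\langle\Phi|^{\otimes2}\big].
$$
The operator $X$ is supported on the states with one photon in each site of each copy. On that subspace,
$$
X=\bigotimes_{i\le N}\frac{S_i}{4}\ \otimes\ \bigotimes_{i>N}\frac{I_i}{4},\tag{2}
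$$
where $S_i$ and $I_i$ are the swap and the identity on the two dual-rail qubits at site $i$.

We use $(\mathrm U(m),\mathrm U(2))$ duality [18] in the form
$$
\mathrm{Sym}^{4N}(\mathbb C^m\otimes\mathbb C^2)=\bigoplus_{J=0}^{2N}V_J\otimes W_J .
$$
Here $\mathbb C^2$ labels the copy, $W_J$ is the spin-$J$ representation of $\mathrm{SU}(2)$, and $V_J$ is the irreducible representation of $\mathrm U(m)$ with highest weight $(2N+J,2N-J,0,\dots,0)$. Weyl's dimension formula gives
$$
\dim V_J=(2J+1)\frac{(m)_{2N+J}\,(m-1)_{2N-J}}{(2N+J+1)!\,(2N-J)!}.\tag{3}
$$

Requiring equal photon numbers in the two copies selects the zero-weight vector of each $W_J$. Hence $\mathcal F\otimes\mathcal F=\bigoplus_JV_J$, with pairwise inequivalent summands. Let $\Pi_J$ be the projector onto $V_J$, and put $Z=\sum_{\mathbf c}|\mathbf c,\mathbf c\rangle\langle\mathbf c,\mathbf c|$. By Schur's lemma,
$$
\mathbb E\,R(U)=2^ND\sum_{J=0}^{2N}\frac{\operatorname{tr}(X\Pi_J)\operatorname{tr}(Z\Pi_J)}{\dim V_J}.\tag{4}
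$$

To find the traces, consider the beam splitter $T_\theta$ between the copies, which acts for every $j$ by
$$
a_j^\dagger\mapsto\cos\theta\,a_j^\dagger+\sin\theta\,b_j^\dagger,\qquad b_j^\dagger\mapsto-\sin\theta\,a_j^\dagger+\cos\theta\,b_j^\dagger .
$$
It acts on $W_J$ as a rotation through $2\theta$. Its diagonal entry at the zero-weight vector is the Legendre polynomial $P_J(x)$, where $x=\cos2\theta$. Therefore every operator $O$ supported on $\mathcal F\otimes\mathcal F$ satisfies
$$
\operatorname{tr}(OT_\theta)=\sum_J\operatorname{tr}(O\Pi_J)\,P_J(x).\tag{5}
$$
The traces in (4) are thus the Legendre coefficients of two polynomials, which we now compute.

### B. The Input Polynomial

The beam splitter acts separately on each site. Compressed to the states with one photon in each copy of site $i$, it equals $\cos^2\theta\,I_i-\sin^2\theta\,S_i$. We have $\operatorname{tr}I_i=4$ and $\operatorname{tr}S_i=2$.

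By (2), each site of $A$ contributes the factor $(3x-1)/4$ to $\operatorname{tr}(XT_\theta)$, and each site of $B$ contributes $(3x+1)/4$. Hence
$$
2^N\operatorname{tr}(XT_\theta)=\Big(\frac{9x^2-1}{8}\Big)^N=\Big(1-\frac98(1-x^2)\Big)^N.\tag{6}
$$

### C. The Detector Polynomial

For a single mode, $|c,c\rangle$ is the zero-weight vector of spin $c$. Therefore
$$
\langle\mathbf c,\mathbf c|T_\theta|\mathbf c,\mathbf c\rangle=\prod_jP_{c_j}(x).
$$
Since $\sum_cP_c(x)z^c=(1-2xz+z^2)^{-1/2}$, the trace $\operatorname{tr}(ZT_\theta)$ is the coefficient of $z^{2N}$ in $(1-2xz+z^2)^{-\lambda}$. This is the Gegenbauer polynomial $C^{(\lambda)}_{2N}(x)$. Gegenbauer's connection formula [19, §18.18] reads
$$
C_{2N}^{(\lambda)}(x)=\sum_{r=0}^N(4r+1)\frac{(\lambda)_{N+r}\,(\lambda-\frac12)_{N-r}}{(\frac32)_{N+r}\,(N-r)!}\,P_{2r}(x).
$$

So only even $J=2r$ contribute to (4). Divide the coefficient of $P_{2r}$ by (3). Apply the duplication rule $(2a)_{2s}=4^s(a)_s(a+\frac12)_s$, noting that $(2s)!=(1)_{2s}$ and $(2s+1)!=(2)_{2s}$. This gives
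$$
w_r:=\frac{\operatorname{tr}(Z\Pi_{2r})}{\dim V_{2r}}=\frac{(N+r)!\,(\frac12)_{N-r}}{(\lambda+\frac12)_{N+r}\,(\lambda)_{N-r}} .
$$
In particular $w_0=(2N)!/(m)_{2N}=1/D$, and so
$$
Dw_r=\frac{(N+1)_r\,(N+\lambda-r)_r}{(N+\lambda+\frac12)_r\,(N+\frac12-r)_r}.\tag{7}
$$

### D. Summation

Define a linear functional $\mathcal L$ on even polynomials of degree at most $2N$ by
$$
\mathcal L\big[(1-x^2)^j\big]=\frac{j!\,(\lambda-\frac12)_j}{(N+\lambda+\frac12)_j\,(\frac12-N)_j},\qquad0\le j\le N.
$$
We claim that $\mathcal L[P_{2r}]=Dw_r$. We use the expansion
$$
P_{2r}(x)=\sum_{j=0}^r\frac{(-r)_j\,(r+\frac12)_j}{(j!)^2}(1-x^2)^j
$$
and the Pfaff–Saalschütz identity [19, §16.4],
$$
\sum_{j=0}^r\frac{(-r)_j(a)_j(b)_j}{j!\,(c)_j\,(1+a+b-c-r)_j}=\frac{(c-a)_r\,(c-b)_r}{(c)_r\,(c-a-b)_r}.
$$
Take $a=r+\frac12$, $b=\lambda-\frac12$ and $c=N+\lambda+\frac12$. Then $1+a+b-c-r=\frac12-N$, so the left side is $\mathcal L[P_{2r}]$. The right side is (7), which proves the claim.

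By (4) and (5), $\mathbb E\,R(U)$ is the value of $\mathcal L$ on the polynomial (6). Thus
$$
\mathbb E\,R(U)=\sum_{j=0}^N\binom Nj\Big(-\frac98\Big)^j\frac{j!\,(\lambda-\frac12)_j}{(N+\lambda+\frac12)_j\,(\frac12-N)_j}.
$$
Since $\binom Nj j!=\prod_{i<j}(N-i)$ and $(-1)^j(\frac12-N)_j=\prod_{i<j}(N-i-\frac12)$, this is (1).

### E. The Uniform Bound

Let $m=4N$. The $j$th term of (1) is $(9/8)^ju_jv_j$, where
$$
u_j=\prod_{i<j}\frac{2N-2i}{2N-2i-1},\qquad v_j=\prod_{i<j}\frac{4N-1+2i}{6N+1+2i}.
$$
The logarithm of the $i$th factor of $v_j$ is concave in $i$. For $1\le j\le N$, Jensen's inequality gives
$$
v_j\le\Big(\frac{4N-2+j}{6N+j}\Big)^j\le\Big(\frac57\Big)^j .
$$

Next, $u_j=(2N-2j+1)u_j-(2N-2j-1)u_{j+1}$ and $u_{N+1}=0$. Summing over $j$ gives $\sum_{j=0}^Nu_j=2N+1$.

On $0\le j\le N$, the sequence $u_j$ increases while $(45/56)^j$ decreases. By Chebyshev's sum inequality,
$$
R_N\le\sum_{j=0}^N\Big(\frac{45}{56}\Big)^ju_j\le\frac{2N+1}{N+1}\sum_{j=0}^N\Big(\frac{45}{56}\Big)^j<\frac{112}{11}.
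$$

Finally, $u_j\le\prod_{s=1}^j\frac{2s}{2s-1}\le2j$ for $1\le j\le N$. The terms of (1) are therefore dominated by a summable sequence that does not depend on $N$. For fixed $j$, the $j$th term tends to $(3/4)^j$. Hence $R_N\to4$. ∎

## Appendix B. From the Second Moment to Bell Pairs

We prove Proposition 2. Put $d=2^N$, and restrict all sums to outcomes with $p_{\mathbf c}>0$.

### A. Average Entanglement

We have $S(\rho)\ge-\log\operatorname{tr}\rho^2$. We also have $\sum_{\mathbf c}p_{\mathbf c}\log(Dp_{\mathbf c})\ge0$, because there are at most $D$ outcomes. These facts and Jensen's inequality give
$$
N-E(U)\le\sum_{\mathbf c}p_{\mathbf c}\log\big(Dp_{\mathbf c}\,d\operatorname{tr}\rho_{\mathbf c}^2\big)\le\log R(U).
$$

### B. Perfect Pairs from One Block

Fix an outcome. Let $t_1\ge\dots\ge t_d$ be the eigenvalues of $\rho=\rho_{\mathbf c}$, and set $t_{d+1}=0$. In the Schmidt basis, user $A$ performs the concentration measurement of [20], with Kraus operators
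$$
K_r=\sum_{i\le r}\sqrt{\frac{t_r-t_{r+1}}{t_i}}\;|i\rangle\langle i|\qquad(t_r>0).
$$
These satisfy $\sum_rK_r^\dagger K_r=I$ on the support of $\rho$. Result $r$ has probability $r(t_r-t_{r+1})$ and leaves a maximally entangled state of Schmidt rank $r$. Such a state can be converted by LOCC, with certainty, into a maximally entangled state of any smaller rank [21]. The users therefore obtain $\lfloor\log r\rfloor$ perfect Bell pairs.

Define $g(u)=d\,t_{\lceil du\rceil}$ on $(0,1]$, so that $\int g=1$ and $\int g^2=d\operatorname{tr}\rho^2$. Since $\int_0^y(1+\ln u)\,du=y\ln y$,
$$
\mathbb E\ln\frac rd=\sum_r(t_r-t_{r+1})\,r\ln\frac rd=\int_0^1g(u)(1+\ln u)\,du .
$$
The function $1+\ln u$ has integral zero and square integral one. We may therefore replace $g$ by $g-1$ and apply Cauchy–Schwarz, which gives
$$
\mathbb E\ln\frac rd\ge-\sqrt{d\operatorname{tr}\rho^2-1}.
$$

A second application of Cauchy–Schwarz, over the outcomes, gives
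$$
\sum_{\mathbf c}p_{\mathbf c}\sqrt{d\operatorname{tr}\rho_{\mathbf c}^2-1}\le\Big(R(U)-D\sum_{\mathbf c}p_{\mathbf c}^2\Big)^{1/2}\le\sqrt{R(U)-1}.
$$
The bound on $Y(U)$ now follows from $\lfloor\log r\rfloor\ge\log r-1$. ∎

## Appendix C. Upper Bounds

### A. Proof of Proposition 1

Let $\alpha_j,\beta_j\in\mathbb C^2$ be the amplitudes from the modes of $A$ and of $B$ to detector $j$. Unitarity gives $\sum_j\alpha_j\alpha_j^\dagger=\sum_j\beta_j\beta_j^\dagger=I$.

Two photons in one detector leave a product state. One photon in each of the detectors $j<j'$ leaves the unnormalized state with coefficient matrix
$$
\Psi=\tfrac12\big(\alpha_j\beta_{j'}^T+\alpha_{j'}\beta_j^T\big).
$$
Since $h(t)\le2\sqrt{t(1-t)}$, this outcome contributes to $E(U)$ at most
$$
2|\det\Psi|=\tfrac12\,|\det(\alpha_j,\alpha_{j'})|\,|\det(\beta_j,\beta_{j'})| .
$$
By the Cauchy–Binet formula, $\sum_{j<j'}|\det(\alpha_j,\alpha_{j'})|^2=1$, and likewise for $\beta$. Cauchy–Schwarz gives $E(U)\le1/2$. ∎

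### B. Proof of Theorem 2

Detector $j$ counts the photons in an input mode $e_j\in\mathbb C^m$, and the $e_j$ form an orthonormal basis. Let $Q$ be the projector onto the signal modes. Put $y_j=Qe_j$, and let $y_{ji}\in\mathbb C^2$ be the component of $y_j$ at site $i$. Then $\sum_j|y_j|^2=4N$. We omit the indices with $y_j=0$.

Fix a site $i$ and a Pauli matrix $\sigma\ne I$, and define
$$
s_j=y_{ji}^\dagger\sigma y_{ji},\qquad f_j=\frac{s_j}{|y_j|^2},\qquad W_{i\sigma}=\sum_j\frac{s_j^2}{|y_j|^2}.
$$
The statistic $\sum_jf_jc_j$ is the measured value of the observable
$$
O=\sum_{u,v}H_{uv}\,a_u^\dagger a_v,\qquad H=\sum_jf_je_je_j^\dagger .
$$
Write $H^{(t)}$ for the $2\times2$ diagonal block of $H$ at site $t$.

*First moments.* Terms of $O$ that move a photon out of its site do not contribute to expectations in $\Phi$. Hence
$$
\langle O\rangle=\tfrac12\operatorname{tr}(QH)=\tfrac12\sum_js_j=\tfrac12\operatorname{tr}\sigma=0 .
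$$
Let $\sigma_i^T$ denote the transpose of $\sigma$ acting on user qubit $i$. It has mean zero and is independent of the other sites, so
$$
\langle\sigma_i^T\otimes O\rangle=\tfrac12\operatorname{tr}\big(\sigma H^{(i)}\big)=\tfrac12W_{i\sigma}.\tag{8}
$$

*Second moment.* Split $O|\Phi\rangle$ according to the photon numbers in the sites and in the vacuum modes. The resulting parts are orthogonal, and they are of three kinds.

- The part in which every photon stays in its site comes from a sum of independent on-site observables with total mean zero. Its squared norm is the sum of their variances, which is at most $\frac12\sum_t\operatorname{tr}[(H^{(t)})^2]$.
- A move from a given site to a given vacuum mode has squared norm $\frac12\sum|H_{uv}|^2$, summed over the corresponding entries. This uses $\langle a_{v'}^\dagger a_v\rangle=\frac12\delta_{vv'}$ within a site.
- A move from a given site to another given site has squared norm $\frac34\sum|H_{uv}|^2$. This uses, in addition, $\langle a_{u'}a_u^\dagger\rangle=\frac32\delta_{uu'}$ within the target site.

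Adding these contributions,
$$
\langle O^2\rangle\le\tfrac34\operatorname{tr}(QH^2)=\tfrac34\sum_jf_j^2|y_j|^2=\tfrac34W_{i\sigma}.\tag{9}
$$

*Conclusion.* Let $b_{i\sigma}(\mathbf c)=\langle\psi_{\mathbf c}|\sigma_i^T|\psi_{\mathbf c}\rangle$. The left side of (8) is the mean over outcomes of $b_{i\sigma}(\mathbf c)\sum_jf_jc_j$. By (8), (9) and Cauchy–Schwarz, $\mathbb E\,b_{i\sigma}^2\ge W_{i\sigma}/3$.

Summing over the three Pauli matrices gives $\sum_\sigma(y_{ji}^\dagger\sigma y_{ji})^2=|y_{ji}|^4$. Also, $\sum_i|y_{ji}|^4\ge|y_j|^4/(2N)$. Hence
$$
\sum_{i,\sigma}\mathbb E\,b_{i\sigma}^2\ge\frac13\sum_j\frac{|y_j|^2}{2N}=\frac23 .
$$

A qubit whose Bloch vector has length $b$ has entropy at most $1-b^2/(2\ln2)$. Since $\psi_{\mathbf c}$ is pure, $A$ and $B$ have equal entropy. By subadditivity, $2S(\rho_{\mathbf c})$ is at most the sum of the $2N$ single-qubit entropies. Averaging over outcomes gives
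$$
2E(U)\le2N-\frac1{3\ln2}.\qquad∎
$$
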